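# Preimages of Deep ReLU Networks with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Behrmann, Dittmer, Fernsel and Maaß characterized when the preimage of a point under one ReLU layer is a singleton, compact or unbounded. We extend their theorem to networks of any depth and with arbitrary weights, for all hidden biases outside finitely many hyperplanes. As a consequence, a rank test on the gradients at a single input certifies that no other input has the same output. We determine exactly when uniqueness holds for almost all biases, treat convolutional networks, and prove a stability bound for the inverse across linear regions.

## 1 Introduction

The information that a network $F$ discards about an input $x$ is described by the perturbations $\delta$ with

$$F(x+\delta)=F(x).$$

For a single ReLU layer they form a polyhedron. Behrmann et al. (2018, Theorem 4) showed that one notion, omnidirectionality, decides whether this polyhedron is a point, compact or unbounded. Their result needs no assumption on the weights, but it covers only one layer.

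Applying it layer by layer loses much, since a layer only has to separate the points in the image of its predecessors. Treating the network as a whole raises another difficulty. The preimage may be disconnected, and each of exponentially many linear regions may contain a part of it. In particular, an injective Jacobian at $x$ does not exclude a distant second preimage.

We show that first-order information at $x$ nevertheless controls the whole preimage, once derivatives with respect to the hidden neurons are included. Let $J$ be the Jacobian at $x$, and let $g_v$ be the derivative of the output with respect to the activation of neuron $v$. The simplest case of our theorem states that, for arbitrary weights and almost all biases,

$$J\text{ injective and } g_v\notin\operatorname{range}J\text{ for all } v\quad\Longrightarrow\quad F^{-1}(F(x))=\{x\}.$$

In general, the same vectors restrict which neurons can change sign within the preimage.

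### 1.1 Related Work and Contributions

Most later work concerns injectivity at all inputs simultaneously. Puthawala et al. (2022) characterize it for one layer and construct injective deep networks. Haider et al. (2024) treat layers on restricted domains. Deciding injectivity is coNP-complete already for one layer (Froese et al., 2024). For Gaussian weights, Xie (2026) determines the injectivity threshold of a layer, while Cocola (2022) and Matzberger and Prochno (2026) prove recovery bounds for deep networks.

Closest to our question are the pointwise results for deep networks. Lei et al. (2019) invert expanding networks layer by layer. Aberdam et al. (2020) allow non-random weights under spark conditions. These require the number of active neurons to double roughly from layer to layer, and they give uniqueness among the solutions that obey the same sparsity bounds. Our criteria need no layerwise expansion and no restriction on the competing solution. They also cover compactness.

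Several of our tools are known. Piecewise linear equations were written as complementarity problems by Griewank et al. (2015), Aydinoglu et al. (2020) and Zhang and Khan (2025). Lemma 2 is such a representation, and the matrix $M$ below is a variant of the Schur complement that Griewank et al. use for square systems. The link between semimonotone matrices and unique solvability goes back to Eaves (1971). The idea that a rank condition can force global uniqueness for generic data is familiar from rigidity theory (Connelly, 2005).

This paper contributes the following:

- We characterize singleton and compact preimages at every depth, for arbitrary weights and almost all hidden biases. Without hidden neurons, this is the theorem of Behrmann et al. (See Section 2.1.)
- We give an algorithm that decides both properties. For generic weights on any architecture, it certifies uniqueness in polynomial time whenever uniqueness holds almost everywhere. Hardness results show that the assumption on the biases cannot be dropped. (See Section 2.2.)
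- We extend the uniqueness test to shared biases. In a generic convolutional network of stride one, four active channels per pixel and layer determine an RGB image at any depth. (See Section 2.3.)
- For randomly perturbed biases, we bound the stability of the inverse across linear regions, a question raised in the outlook of Behrmann et al. (See Section 3.)

### 1.2 Notation

- Input: $x\in\mathbb R^n$.
- Hidden pre-activations: $z(x)=Ax+W\operatorname{ReLU}(z(x))+b\in\mathbb R^N$, with $W$ strictly lower triangular.
- Output pre-activations: $\zeta(x)=Cx+U\operatorname{ReLU}(z(x))+\beta\in\mathbb R^m$.
- Network: $F(x)=\operatorname{ReLU}(\zeta(x))$, with weights $A,W,C,U$ and biases $b,\beta$.

This covers all feedforward ReLU networks, including skip connections. A single layer is the case $N=0$. "The preimage" always means $F^{-1}(F(x))$.

The *pattern* at $x$ consists of the set $Y=\{i:\zeta_i(x)>0\}$ and the signs $\sigma_v$. Here $\sigma_v=1$ if $z_v(x)>0$, in which case $v$ is *active*, and $\sigma_v=-1$ otherwise. We put $\Sigma=\operatorname{diag}(\sigma)$, $S=(\mathrm{Id}+\Sigma)/2$ and $q=\Sigma z(x)\ge0$.

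For a matrix $X$, we write $X|_T$ for its rows in $T$, $X_{TT}$ for the principal submatrix, $\mathcal N(X)$ for the null space and $X^+$ for the pseudoinverse. Vector inequalities are entrywise. Unmarked norms are Euclidean or spectral, and "almost all" refers to Lebesgue measure.

## 2 Preimages of ReLU Networks

### 2.1 Theoretical Analysis

We first recall the notion of Behrmann et al. The proofs for this subsection are in Appendix A1.

**Definition 1 (Omnidirectionality).** A matrix $X$ is *omnidirectional* if $Xu\le0$ implies $u=0$. A finite family of vectors is *omnidirectional in its span* if this implication holds for the matrix with these rows and all $u$ in their span.

A matrix without columns is omnidirectional. By Stiemke's theorem, a family is omnidirectional in its span if and only if some combination with strictly positive coefficients vanishes. Both properties can therefore be tested by a rank computation and a linear program.

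With $Q=(\mathrm{Id}-WS)^{-1}$, define

$$B=\Sigma QA,\qquad H=\mathrm{Id}+\Sigma QW,\qquad \tilde J=C+USQA,\qquad \tilde G=U(\mathrm{Id}+SQW),$$

and put $J=\tilde J|_Y$ and $G=\tilde G|_Y$. For a fixed pattern, these matrices are polynomials in the weights and do not involve the biases. The matrix $H$ is lower triangular with unit diagonal. Both $J$ and $G$ are obtained by backpropagation at $x$.

Let $g_v$ be the columns of $G$, and let $G_T$ consist of the columns in $T$. The *residual gradient* $\bar g_v$ is the orthogonal projection of $g_v$ onto $(\operatorname{range}J)^\perp$. Throughout,

$$k=\dim\mathcal N(J).$$

For a perturbation $\delta$, put $e(\delta)=\operatorname{ReLU}(-\Sigma z(x+\delta))$. Its support $T(\delta)$ is the set of hidden neurons that have switched sign.

**Lemma 2 (Mixed system).** *The vector $e(\delta)$ is the unique solution $e$ of*

$$e\ge0,\qquad w:=q+B\delta+He\ge0,\qquad e^\top w=0,\tag{1}$$

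*and $\zeta(x+\delta)=\zeta(x)+\tilde J\delta+\tilde Ge$. Hence $F(x+\delta)=F(x)$ if and only if*

$$J\delta+Ge=0,\qquad (\zeta(x)+\tilde J\delta+\tilde Ge)|_{Y^c}\le0.\tag{2}$$

For a set $T$ of hidden neurons, impose $e|_{T^c}=0$ and $w|_T=0$. This gives $e|_T=-H_{TT}^{-1}(q+B\delta)|_T$. Substituting into (1) and (2) leaves a linear system in $\delta$,

$$J_T\delta=c_T,\qquad A_T\delta+a_T\le0,\qquad\text{where } J_T=J-G_TH_{TT}^{-1}B|_T.\tag{3}$$

Its inequalities are $-e|_T\le0$, $-w|_{T^c}\le0$ and those in (2). Let $P_T$ be its solution set, so that the preimage is $x+\bigcup_TP_T$. Put $\overline A_T=A_TO_T^\top$, where the rows of $O_T$ form an orthonormal basis of $\mathcal N(J_T)$. The matrix $\overline A_T$ depends only on the weights and the pattern.

The next definition singles out those of the $2^N$ sets $T$ that matter. It also depends only on the weights and the pattern.

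**Definition 3 (Switchable sets).** Let

$$V_T=\{(\delta,e):\ e|_{T^c}=0,\ J\delta+Ge=0\},\qquad \Phi_T:V_T\to\mathbb R^T,\quad \Phi_T(\delta,e)=(B\delta+He)|_T.$$

The set $T$ is *switchable* if $\Phi_T$ is onto and some $(\delta,e)\in V_T$ satisfies $e|_T>0$ and $\Phi_T(\delta,e)<0$. Such a pair is a *witness*. The empty set is switchable.

**Theorem 4 (Preimages of ReLU networks).** *Fix arbitrary weights and an input $x$. There is a finite union $Z\subset\mathbb R^N$ of affine hyperplanes such that the following holds for every $b\notin Z$ and every $\beta$.*

**i)** *If $F(x+\delta)=F(x)$, then $T(\delta)$ is switchable. The residual gradients of a switchable set are omnidirectional in their span, and this span has dimension at most $k$.*

**ii)** *The preimage is a singleton if and only if $\overline A_\emptyset|_{a_\emptyset=0}$ is omnidirectional and $P_T=\emptyset$ for every switchable $T\neq\emptyset$.*

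**iii)** *The preimage is compact if and only if $\overline A_T$ is omnidirectional for every switchable $T$ with $P_T\ne\emptyset$.*

Here $|_{a_\emptyset=0}$ selects the inequalities that are tight at $\delta=0$. For $N=0$ the set $Z$ is empty and only $T=\emptyset$ exists. Parts ii) and iii) are then the two statements of Behrmann et al. (2018, Theorem 4), written in coordinates centered at $x$.

Part i) makes the criteria usable at larger depth. Its dimension bound involves only the corank of $J$, whatever the depth or the number of switching neurons.

**Corollary 5 (Rank test).** *Let $b\notin Z$. If no set of at most $k+1$ residual gradients has $0$ in its convex hull, then the preimage is the polyhedron $x+P_\emptyset$. In particular, it is a singleton if $k=0$ and $g_v\notin\operatorname{range}J$ for all $v$.*

As an example, take $n=1$, the point $x=0$, and the two outputs

$$F_i(t)=\operatorname{ReLU}\big(1+t-2\operatorname{ReLU}(t-q_i)\big),\qquad q_1,q_2>0.$$

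Each output alone has nonzero derivative at $0$ and a second preimage $2q_i$. Together they have $J=(1,1)^\top$ and $G=-2\,\mathrm{Id}$, so they pass the rank test. Indeed, the preimage is a singleton except on the hyperplane $q_1=q_2$.

We next show that Definition 3 is exact. For $k=0$, put

$$R_0=\{v:\bar g_v=0\},\qquad M=(H-BJ^+G)_{R_0R_0}.$$

A matrix $M$ is *semimonotone* if there are no $T\neq\emptyset$ and $e\in\mathbb R^T$ with $e>0$ and $M_{TT}e<0$.

**Theorem 6 (Criteria in terms of the weights).** *Fix the weights, $x$ and a pattern, and consider the biases $(b,\beta)$ that induce this pattern at $x$.*

**i)** *For every switchable $T$, there is a nonempty open set of biases for which the preimage contains a point $x+\delta$ with $T(\delta)=T$.*

**ii)** *The preimage is a singleton for almost all biases if and only if $k=0$ and $M$ is semimonotone.*

**iii)** *The preimage is compact for almost all biases if and only if $\overline A_T$ is omnidirectional for every switchable $T$.*

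### 2.2 Algorithmic Analysis

Theorem 4 leads to the following procedure. The proofs for this subsection are in Appendix A2.

1. Let $R$ be the union of all sets of at most $k+1$ neurons whose residual gradients are omnidirectional in their span.
2. As long as some $v\in R$ satisfies $(B\delta+He)_v\ge0$ for all $(\delta,e)\in V_R$ with $e\ge0$, delete $v$ from $R$. Call the final set $R$ the *core*.
3. Test the conditions of Theorem 4 ii) and iii), with $T$ ranging over all subsets of the core.

For $k=0$, Step 1 returns $R_0$, and Step 2 deletes neurons whose row in $M_{RR}$ is nonnegative.

**Theorem 7 (Classification of the preimage).** *Every switchable set lies in the core. For rational data with $b\notin Z$, the procedure decides whether the preimage is a singleton and whether it is compact. Its running time is $(N+1)^{k+1}+2^{|R|}$ times a polynomial in the input size, where $R$ is the core.*

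Thus $k=0$ together with an empty core is a polynomial-time certificate of uniqueness. For generic weights, this certificate is complete in the following sense. An *architecture* prescribes which weights are free parameters and sets the others to zero.

**Theorem 8 (Generic weights).** *Fix an architecture, $x$ and a pattern. Consider the parameters, that is weights and biases, that induce this pattern at $x$.*

**i)** *The preimage is a singleton for almost all parameters if and only if, for almost all weights, $k=0$ and the core is empty.*

**ii)** *The preimage is compact for almost all parameters if and only if $k=0$ for almost all weights.*

For arbitrary weights, a search over the core cannot be avoided.

**Theorem 9 (Hardness).** *The following problems are coNP-hard for networks with one hidden layer and a skip connection.*

**i)** *Deciding whether the preimage is a singleton, when $k=0$.*

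**ii)** *Deciding whether the preimage is compact, when $k=1$.*

**iii)** *Deciding whether the preimage is a singleton, when $k=0$ and all $\bar g_v\neq0$, but $b\in Z$ is allowed.*

*In i) and ii), hardness persists when the answer is constant on a given cube of biases of side $1/(2N)$. Under the Exponential Time Hypothesis, these two problems cannot be solved in time $2^{o(|R|)}$ times a polynomial.*

Related hardness results are known for semimonotonicity (Tseng, 2000) and for verification under parameter noise (Soltanalian, 2026).

### 2.3 Fully Connected and Convolutional Networks

A convolutional network has only one bias per channel, so its bias vectors may all lie in $Z$. To cover this case, partition the hidden neurons into *channels*: intervals $\Gamma$ of indices with $W_{\Gamma\Gamma}=0$. We require $b$ to be constant on each channel. The proofs are in Appendix A3.

**Theorem 10 (Shared biases).** *Fix arbitrary weights. For almost every pair of an input $x$ and a vector of channel biases, and for every $\beta$, the preimage is a singleton provided that $k=0$ and*

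$$0\notin\operatorname{Conv}\{\sigma_v\bar g_v:v\in\Gamma\}\quad\text{for every channel }\Gamma.$$

This test costs one linear program per channel. For generic weights, it suffices to count active neurons.

**Corollary 11 (Counting active neurons).** *In both statements, the output layer counts as a layer.*

**i)** *For almost all weights of a fully connected network without skip connections, the core is empty whenever every layer after the first has at least $n+1$ active neurons.*

**ii)** *Consider a convolutional network with $c$ input channels, stride one, and zero or periodic padding that preserves the pixel grid. For almost all filters, biases and inputs, the preimage is a singleton whenever every layer has at least $c+1$ active channels at every pixel.*

Part i) allows $k>0$. It could also be approached by a generic projection argument like that of Puthawala et al. (2022). Neither part requires the widths to grow with depth.

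## 3 Stability

Corollary 5 excludes a second preimage, but not a distant input with almost the same output. We now give a quantitative version. The weights and $x$ remain arbitrary. Each bias is an arbitrary nominal value plus independent noise with density $e^{-|t|/\rho}/(2\rho)$.

Let $\mu$ be the largest $\ell^1$-norm of the outgoing weights of a hidden neuron, and put $\kappa=(1+\mu)/\rho$. Let $K\ge12$ be an upper bound for $N+m$, for $\kappa$, and for $\|\tilde J\|$ and $\|[B,H]\|$ under all patterns. For an integer $1\le p\le N$, call a pattern *$p$-regular* if

$$\|[J,G]\,\xi\|\ge\|\xi\|/K\quad\text{for all }\xi\text{ with at most }n+p\text{ nonzero entries.}$$

**Theorem 12 (Stability across linear regions).** *Let $0<\eta<1$ and $\varepsilon=\frac\eta3K^{-6(1+n/p)}$. With probability at least $1-\eta$, the following implication holds. If the pattern at $x$ is $p$-regular, then*

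$$\|F(x+\delta)-F(x)\|\ \ge\ \min\{\varepsilon,\ \|\delta\|/K\}\qquad\text{for all }\|\delta\|\le K.$$

The proof is in Appendix A4. For $p$ proportional to $n$, the bound $\varepsilon$ is inverse polynomial in $K$, and the depth enters only through $K$. Regularity is required only at $x$ and only for sparse vectors, whereas $\delta$ may switch any number of neurons.

For generic fully connected networks with at least $n+p$ active neurons per layer, regularity holds for some $K$ by Lemma 13 below. We do not estimate this $K$.

## 4 Conclusion and Outlook

We extended the omnidirectionality criteria from one ReLU layer to networks of any depth, without assumptions on the weights. For almost all biases, the neurons that switch within a preimage have residual gradients that are omnidirectional in a space of dimension at most $\dim\mathcal N(J)$. This gave exact criteria and a polynomial-time certificate of global uniqueness, and a quantitative version of the argument gave a stability bound.

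It remains open whether the term $(N+1)^{k+1}$ in Theorem 7 can be removed. For shared biases we obtained only a sufficient condition, and an exact criterion would be desirable. Finally, we have not measured the size of the core in trained networks.

## A1 Appendix for Section 2.1

**Proof (Lemma 2, Mixed system).** Put $e=e(\delta)$ and $\Delta z=z(x+\delta)-z(x)$. Checking both values of $\sigma_v$ gives

$$\operatorname{ReLU}(z(x+\delta))=Sz(x+\delta)+e,\qquad \operatorname{ReLU}(z(x))=Sz(x).$$

Hence $\Delta z=A\delta+W(S\Delta z+e)$, that is, $\Delta z=Q(A\delta+We)$. It follows that

$$\zeta(x+\delta)-\zeta(x)=C\delta+U(S\Delta z+e)=\tilde J\delta+\tilde Ge$$

and

$$q+B\delta+He=\Sigma z(x+\delta)+e=\operatorname{ReLU}(\Sigma z(x+\delta)).$$

So $e$ solves (1). In any solution of (1) we have $w_v=r_v+e_v$, where $r_v=q_v+(B\delta)_v+\sum_{u<v}H_{vu}e_u$. This forces $e_v=\operatorname{ReLU}(-r_v)$, and uniqueness follows by induction on $v$.

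Finally, the output is unchanged exactly when $\zeta|_Y$ is unchanged and $\zeta|_{Y^c}$ stays nonpositive. This is (2). $\square$

**Proof (Theorem 4, Preimages of ReLU networks).** Whenever $b$ induces the signs $\sigma$, we have

$$q=\Sigma Q(Ax+b).\tag{4}$$

For each fixed pattern, the right-hand side is an invertible affine function of $b$. Using this function, consider the sets

- $\{b:q_v=0\}$ for each $v$, and
- $\{b:q|_T\in\operatorname{range}\Phi_T\}$ for each $T$ such that $\Phi_T$ is not onto.

They are proper affine subspaces, because $\Phi_T$ does not depend on the biases. There are finitely many patterns, so all these sets lie in a finite union $Z$ of hyperplanes. Let $b\notin Z$. Then $q>0$.

**i)** Let $F(x+\delta)=F(x)$, $e=e(\delta)$ and $T=T(\delta)$. By Lemma 2, $(\delta,e)\in V_T$ and $w|_T=0$. Therefore

$$e|_T>0,\qquad \Phi_T(\delta,e)=-q|_T<0.$$

In particular $q|_T\in\operatorname{range}\Phi_T$. Since $b\notin Z$, the map $\Phi_T$ is onto, and $T$ is switchable.

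Now let $T$ be any switchable set, with witness $(\delta,e)$. Projecting $J\delta+Ge=0$ onto $(\operatorname{range}J)^\perp$ gives $\sum_{v\in T}e_v\bar g_v=0$ with positive coefficients. So these vectors are omnidirectional in their span. If the span has dimension $d$, then $\operatorname{rank}[J,G_T]=n-k+d$. As $\Phi_T$ is onto,

$$|T|\le\dim V_T=n+|T|-(n-k+d),$$

and hence $d\le k$.

**ii)** Every $\delta$ with $F(x+\delta)=F(x)$ lies in $P_{T(\delta)}$. By i),

$$F^{-1}(F(x))=x+\bigcup_{T\text{ switchable}}P_T.\tag{5}$$

For $\delta=0$, system (1) has $e=0$ and $w=q>0$. Thus $0\in P_T$ exactly when $T=\emptyset$. The preimage is therefore a singleton if and only if $P_\emptyset=\{0\}$ and all other sets in (5) are empty.

By convexity, $P_\emptyset\ne\{0\}$ holds exactly when $P_\emptyset$ contains arbitrarily small nonzero vectors. For small vectors, only the inequalities that are tight at $0$ matter. So $P_\emptyset\ne\{0\}$ if and only if $\overline A_\emptyset|_{a_\emptyset=0}\,u\le0$ for some $u\ne0$.

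**iii)** The finite union (5) of closed sets is compact if and only if each nonempty $P_T$ in it is bounded. A nonempty polyhedron is bounded exactly when its recession cone is $\{0\}$. By (3), this cone is $\{O_T^\top u:\overline A_Tu\le0\}$. $\square$

**Proof (Corollary 5, Rank test).** Suppose that $T\neq\emptyset$ is switchable. By Theorem 4 i), its residual gradients have $0$ in their convex hull and span at most $k$ dimensions. By Carathéodory's theorem, at most $k+1$ of them already have $0$ in their convex hull. This is excluded, so (5) reduces to $x+P_\emptyset$. For $k=0$, the hypothesis says that all $\bar g_v\neq0$, and $P_\emptyset=\{0\}$. $\square$

**Proof (Theorem 6, Criteria in terms of the weights).** The invertible affine map

$$b=(\mathrm{Id}-WS)\Sigma q-Ax,\qquad \beta=\zeta-Cx-US\Sigma q$$

identifies the biases under consideration, up to a null set, with the pairs $(q,\zeta)$ that satisfy $q>0$, $\zeta|_Y>0$ and $\zeta|_{Y^c}<0$.

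**i)** Choose a bounded open neighborhood $\mathcal O\subset V_T$ of a witness that consists of witnesses. Since $\Phi_T$ is onto, $-\Phi_T(\mathcal O)$ is open in $\mathbb R^T_{>0}$. For $q|_T$ in this set, pick $(\delta,e)\in\mathcal O$ with $\Phi_T(\delta,e)=-q|_T$.

As $\mathcal O$ is bounded, (1) and (2) hold once all entries of $q|_{T^c}$ and $-\zeta|_{Y^c}$ exceed a constant. By Lemma 2, $x+\delta$ then lies in the preimage and $T(\delta)=T$.

**ii)** If $k>0$, then $P_\emptyset$ contains a neighborhood of $0$ in $\mathcal N(J)$ for all the pairs $(q,\zeta)$ above. So assume $k=0$. By i) and Theorem 4, it suffices to show that a nonempty switchable set exists if and only if $M$ is not semimonotone.

Switchable sets lie in $R_0$, by the bound $d\le k$. For $T\subset R_0$, the elements of $V_T$ are the pairs $(-J^+Ge,e)$ with $e|_{T^c}=0$, and $\Phi_T$ maps them to $M_{TT}\,e|_T$. Hence $T\subset R_0$ is switchable exactly when $M_{TT}$ is invertible and $M_{TT}e<0$ for some $e>0$. This proves one direction.

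Conversely, let $M$ not be semimonotone. Choose a minimal $T\ne\emptyset$ with $M_{TT}e<0$ for some $e>0$. Suppose that $M_{TT}f=0$ for some $f\ne0$. Move $e$ along $f$ or $-f$ until an entry first vanishes. The resulting vector $e'\ge0$ has $M_{TT}e'=M_{TT}e<0$, so it is nonzero, and its support contradicts minimality. Thus $M_{TT}$ is invertible and $T$ is switchable.

**iii)** Sufficiency follows from Theorem 4 iii). If $T$ is switchable and $\overline A_T$ is not omnidirectional, then $P_T$ is nonempty and unbounded on the open set given by i). $\square$

## A2 Appendix for Section 2.2

**Proof (Theorem 7, Classification of the preimage).** Let $T$ be switchable, with witness $(\delta,e)$. The vector $e|_T$ lies in the pointed cone

$$\Big\{f\in\mathbb R^T_{\ge0}:\ \sum_v f_v\bar g_v=0\Big\},$$

so it is a sum of vectors on extreme rays. Their supports cover $T$. On each such support, the linear dependencies among the $\bar g_v$ form a one-dimensional space. The support therefore has at most $k+1$ elements, and $T\subset R$ after Step 1. As long as $T\subset R$, the witness lies in $V_R$ and prevents the deletion of any $v\in T$.

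All sets $x+P_T$ lie in the preimage. Hence (5), and with it the proof of Theorem 4 ii) and iii), remains valid when $T$ ranges over the subsets of the core.

The three steps need $O((N+1)^{k+1})$, $O(N^2)$ and $O(2^{|R|})$ linear programs and rank computations of polynomial size. Rational bases may replace $O_T$, since omnidirectionality does not depend on the basis. $\square$

**Proof (Theorem 8, Generic weights).** Write $\theta$ for the free weights. All sets below are semialgebraic, so Fubini's theorem applies. Either $k>0$ for all $\theta$, or the open set $\Omega=\{\theta:k=0\}$ has full measure.

**i)** Sufficiency follows from Theorems 4 and 7. For necessity, Theorem 6 shows that $\Omega$ has full measure and that $M$ is semimonotone almost everywhere.

Outside a proper algebraic set, $R_0$ equals the set of those $v$ for which $\operatorname{rank}[J,g_v]=n$ throughout $\Omega$. We use this index set on all of $\Omega$. Then $M$ is a continuous rational function on $\Omega$. Failure of semimonotonicity is an open condition, so $M$ is semimonotone on all of $\Omega$. We show that, after reordering the neurons, $M$ is triangular with diagonal entries in $\{0,1\}$. Step 2 then deletes all neurons one by one.

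*Rescaling a neuron.* For $\theta\in\Omega$ and $e$ supported in $R_0$, the linear system

$$\Delta z=A\delta+W\Delta h,\qquad \Delta h=S\Delta z+e,\qquad (C\delta+U\Delta h)|_Y=0$$

has a unique solution. Write $\Delta z|_{R_0}=Xe$, so that $M=\mathrm{Id}+\Sigma_{R_0R_0}X$.

Let $\theta_t$ arise from $\theta$ by multiplying all outgoing weights of $v\in R_0$ by $t\in\mathbb R$. A solution for $\theta_t$ yields a solution for $\theta$ with the same $\delta$ and $\Delta z$, and with $e_v$ replaced by

$$te_v+(t-1)S_{vv}\Delta z_v.$$

If $v$ is inactive, then $\theta_t\in\Omega$, and column $v$ of $X$ is multiplied by $t$.

If $v$ is active and $D:=1-(t-1)X_{vv}\ne0$, we can solve for $\Delta z_v$:

$$\Delta z_v=\frac1D\Big(tX_{vv}e_v+\sum_{u\ne v}X_{vu}e_u\Big).$$

For $e=0$ this forces $\delta=0$, so $\theta_t\in\Omega$. Substituting back gives

$$M_{vv}(\theta_t)=\frac{M_{vv}}D,\qquad X_{u'u}(\theta_t)=X_{u'u}+\frac{t-1}DX_{u'v}X_{vu}\quad(u,u'\ne v).\tag{6}$$

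*The diagonal.* A semimonotone matrix has a nonnegative diagonal. For inactive $v$, this means $1-tX_{vv}\ge0$ for all $t$, so $X_{vv}=0$ and $M_{vv}=1$. For active $v$ with $M_{vv}\ne1$, the number $D$ takes both signs, and (6) forces $M_{vv}=0$. So each diagonal entry is a rational function with values in $\{0,1\}$, and is therefore constant.

*The other entries.* For $u\ne u'$, draw an arc $u\to u'$ if $X_{u'u}$ is not identically zero. Suppose that there is a directed cycle, and let $T$ be the vertex set of a shortest one. Choose $\theta\in\Omega$ at which all entries belonging to arcs are nonzero.

Assume that the cycle contains $u\to v\to u'$ with $v$ active. By (6), $X_{u'u}$ is not constant. If $u=u'$, this contradicts the previous paragraph. Otherwise the arc $u\to u'$ gives a shorter cycle. Hence all neurons in $T$ are inactive.

A shortest cycle has no chords. So $M_{TT}$ has unit diagonal and exactly one further nonzero entry in each row and column. By rescaling the neurons in $T$, we can make all these entries equal to $-2$. Then $M_{TT}\mathbf 1=-\mathbf 1$, which contradicts semimonotonicity. The graph is therefore acyclic, and $M$ is triangular after reordering.

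**ii)** Let $k=0$ and let $T$ be switchable. Then $\dim V_T\le|T|$, so $\Phi_T$ is bijective and $P_T$ has at most one point. By (5), the preimage is finite for almost all biases.

Now let $k>0$ for all $\theta$. Given $\theta$, choose $0\ne\delta\in\mathcal N(J)$. Negating all incoming and outgoing weights of a hidden neuron $v$ negates $(B\delta)_v$. It leaves $\tilde J\delta$ and the other entries of $B\delta$ unchanged. Negating the incoming weights of an output $i\notin Y$ negates only $(\tilde J\delta)_i$.

After such sign changes we have $B\delta\ge0$, $J\delta=0$ and $(\tilde J\delta)|_{Y^c}\le0$. For these weights, the preimage contains the ray $x+\mathbb R_{\ge0}\delta$ for all biases that induce the pattern. Finitely many reflections of the set of weights with such a ray cover the whole weight space. Hence this set has positive measure. $\square$

**Proof (Theorem 9, Hardness).** We adapt the copositive formulation of the clique problem (de Klerk and Pasechnik, 2002). Take a graph with $\nu$ vertices and clique number $\omega$, and an integer $1\le s\le\nu$. Let $E$ be the adjacency matrix of the complement graph. The theorem of Motzkin and Straus (1965) gives

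$$e^\top(\mathrm{Id}+E)e\ge(\mathbf 1^\top e)^2/\omega\qquad\text{for all }e\ge0.$$

**i)** Put $M=s\,\mathrm{Id}+4\nu E-\mathbf 1\mathbf 1^\top$. At $x=0\in\mathbb R^\nu$, consider the network

$$h=\operatorname{ReLU}(x-q),\qquad \zeta=x+(M-\mathrm{Id})h+\beta,\qquad q,\beta\in\big[1,1+\tfrac1{2\nu}\big]^\nu.$$

Here $J=\mathrm{Id}$. By Lemma 2, the preimage is in bijection with the solutions of $e\ge0$, $w=q+Me\ge0$, $e^\top w=0$.

If $\omega\le s$, then $e^\top Me\ge0$ for all $e\ge0$. So $0=e^\top w\ge e^\top q$, and $e=0$ is the only solution.

If $\omega>s$, let $T$ be a maximum clique and put

$$t=\frac{\sum_{v\in T}q_v}{\omega-s},\qquad e_v=\frac{t-q_v}s\ \ (v\in T),\qquad e|_{T^c}=0.$$

Then $\mathbf 1^\top e=t$ and $w|_T=0$. Moreover,

$$1+\frac s{\omega-s}\le t\le\frac{2\nu}{\omega-s},\qquad e_v\ge\frac1{\omega-s}-\frac1{2\nu s}\ge\frac1{2(\omega-s)}\quad(v\in T).$$

Each $u\notin T$ has a non-neighbor $v\in T$, so $w_u\ge q_u+4\nu e_v-t>0$. Thus $e$ is a nonzero solution. The preimage is a singleton if and only if $\omega\le s$.

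**ii)** Add an input $\tau$, a hidden neuron $\operatorname{ReLU}(\tau-a)$, and two outputs with pre-activations

$$-\tau-a',\qquad \tau-\operatorname{ReLU}(\tau-a)-a''-3\cdot\mathbf 1^\top h,$$

where $a\in[3,4]$ and $a',a''\in[1,2]$. Both new outputs are inactive at the origin, so $k=1$. They add the constraints $\tau\ge-a'$ and $\min\{\tau,a\}\le a''+3\cdot\mathbf 1^\top e$.

For $e=0$, these confine $\tau$ to $[-a',a'']$. For the nonzero solution above we have $\mathbf 1^\top e\ge1$, and every $\tau\ge-a'$ is allowed. So the preimage is compact if and only if $\omega\le s$.

In both constructions $|R|\le\nu+1$. Under the Exponential Time Hypothesis, the clique problem has no $2^{o(\nu)}$-time algorithm (Impagliazzo et al., 2001). This gives the stated lower bound.

**iii)** In i), take $q=\beta=\mathbf 1$. Add a copy $h'$ of the hidden layer and an output with pre-activation $1+\mathbf 1^\top(h-h')$. This output is constant, so the preimage does not change. The new row of $J$ is zero, while the new entry of every $g_v$ is $\pm1$. Hence all $\bar g_v\neq0$. $\square$

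## A3 Appendix for Section 2.3

**Proof (Theorem 10, Shared biases).** For a fixed pattern and a fixed $T$, equation (4) shows that the condition $q|_T\in\operatorname{range}\Phi_T$ defines a linear subspace of the pairs of inputs and channel biases. Discard those of these finitely many subspaces that are proper.

For a remaining pair, suppose that $k=0$ and $F(x+\delta)=F(x)$ with $\delta\ne0$. Then $T=T(\delta)$ is nonempty by (2), and $q|_T\in\operatorname{range}\Phi_T$. So the corresponding subspace is the whole space. By (4), $\operatorname{range}\Phi_T$ contains the columns of $B|_T$ and the vectors $(\Sigma Q\mathbf 1_\Gamma)|_T$ for all channels $\Gamma$.

If $u=\Phi_T(\delta',e')$, then $e'|_T=H_{TT}^{-1}(u-B|_T\delta')$, and hence $0=J_T\delta'+G_TH_{TT}^{-1}u$. Thus

$$G_TH_{TT}^{-1}u\in\operatorname{range}J_T\qquad\text{for all }u\in\operatorname{range}\Phi_T.\tag{7}$$

Applying (7) to the columns of $B|_T$ gives $\operatorname{range}(J-J_T)\subset\operatorname{range}J_T$, and so $\operatorname{range}J\subset\operatorname{range}J_T$. The two ranges are equal because $J$ has rank $n$.

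Let $\Gamma$ be the last channel that meets $T$, and put $u=(\Sigma Q\mathbf 1_\Gamma)|_T$. Neurons in $\Gamma$ influence only later channels. Therefore $u_v=\sigma_v$ on $\Gamma\cap T$, the other entries of $u$ vanish, and $H_{TT}u=u$. Now (7) gives

$$\sum_{v\in\Gamma\cap T}\sigma_v\bar g_v=0,$$

contrary to the hypothesis. $\square$

**Lemma 13 (Independent gradients).** *Fix a pattern of a fully connected network without skip connections. Select $s$ columns of $[J,G]$, and call the corresponding inputs and neurons sources. Suppose that every layer that comes after some source has at least $s$ active neurons. Then the selected columns are linearly independent for almost all weights.*

**Proof.** We build vertex-disjoint paths from the sources to the active outputs, layer by layer. Each path that arrives at a layer is continued through its own active neuron that is not a source. This is possible because the arriving paths and the sources in the layer number at most $s$ together.

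Give weight one to the edges of these paths and weight zero to all others. The selected columns become distinct unit vectors. So one of their maximal minors is a nonzero polynomial in the weights. $\square$

**Proof (Corollary 11, Counting active neurons).** There are finitely many patterns, so we may fix one.

**i)** We may assume that there is a hidden layer. Let $V$ be the set of active neurons in the first layer. If $|V|\ge n+1$, then Lemma 13 gives $k=0$ and $R_0=\emptyset$.

Let $|V|\le n$. We have $J=G_VA|_V$. For almost all weights, $A|_V$ is onto, and every set of at most $n+1$ columns of $G$ is independent by Lemma 13. Hence $\operatorname{range}J=\operatorname{range}G_V$ and $k=n-|V|$. Moreover, every set of at most $k+1$ residual gradients outside $V$ is independent. So Step 1 returns $V$.

For $e$ supported in $V$ we have $J\delta+Ge=G_V(B\delta+He)|_V$. If this vanishes, then so does $(B\delta+He)|_V$. Step 2 therefore deletes all of $V$.

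**ii)** Set all filter entries to zero except those at offset zero. The network then splits into copies of one fully connected network with $c$ inputs, one copy per pixel. For a hidden channel $\Gamma$, the matrix $[J,G_\Gamma]$ is block diagonal up to permutations, with $c+1$ columns per pixel. By Lemma 13, all blocks have full column rank for almost all values of the remaining entries.

Some maximal minor of $[J,G_\Gamma]$ is therefore a nonzero polynomial in the filters, and the same argument applies to $J$. For almost all filters, $k=0$ and the residual gradients of each channel are linearly independent. Theorem 10 and Fubini's theorem complete the proof. $\square$

## A4 Proofs for Section 3

**Proof (Theorem 12, Stability across linear regions).** We use the standard combination of a net with small-ball estimates. Put $s=n+p$. The maps $z$ and $\zeta$ are continuous and piecewise affine, with Jacobians of norm at most $K$. Hence they are $K$-Lipschitz.

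*Density estimate.* The map from the biases to $(z,\zeta)=(z(x),\zeta(x))$ is a bijection with inverse

$$b=z-Ax-W\operatorname{ReLU}(z),\qquad \beta=\zeta-Cx-U\operatorname{ReLU}(z).$$

This inverse is piecewise affine with determinant one, and it is $(1+\mu)$-Lipschitz in $\ell^1$. So the logarithm of the density of $(z,\zeta)$ is $\kappa$-Lipschitz in $\ell^1$. The conditional density $f$ of any $j$ coordinates, given the others, thus satisfies

$$1\ge f(u)\int_{\mathbb R^j}e^{-\kappa\|u'-u\|_1}\,du'=f(u)\,(2/\kappa)^j.$$

Summing over the $2^j$ choices of signs gives the following principle.

**(∗)** Let $I$ be a set of $j$ hidden neurons. Suppose that, whenever the coordinates of $(z,\zeta)$ outside $I$ and the signs on $I$ are fixed, an event confines $q|_I$ to a set of volume at most $\lambda$. Then the event has probability at most $K^j\lambda$.

The fixed data determine the pattern, and hence the matrices $J,G,B,H$.

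*Reduction to a net.* Except with probability $3K^4\varepsilon\le\eta/3$, all entries of $(z,\zeta)$ exceed $3K^2\varepsilon$ in absolute value. Assume this, and assume that the pattern is $p$-regular.

Fix a deterministic $(\varepsilon/K)$-net of the ball of radius $K$, consisting of at most $(3K^2/\varepsilon)^n$ points of the ball. Let $\|\delta\|\le K$ and $\|F(x+\delta)-F(x)\|<\varepsilon$. The outputs in $Y$ remain positive, so $\zeta|_Y$ changes by less than $\varepsilon$. For a nearest net point $\delta^*$, with $e^*=e(\delta^*)$ and $T=T(\delta^*)$, Lemma 2 gives

$$\|J\delta^*+Ge^*\|\le2\varepsilon,\qquad q|_T=-(B\delta^*+He^*)|_T.\tag{8}$$

In the first two cases below, we bound the probability that the pattern is $p$-regular and some net point satisfies (8) with $|T|$ in the given range.

*Case 1: $|T|\ge s$.* Fix a net point $\delta^*$ and a set $I$ of size $s$. Consider the event that the pattern is $p$-regular, (8) holds, and $I$ consists of the $s$ largest elements of $T$. Fix the data in (∗).

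By the recursion in the proof of Lemma 2, the entries $e^*_v$ with $v<\min I$ do not depend on $q|_I$. All other entries outside $I$ vanish on the event. So $e^*|_{I^c}$ is a fixed vector.

By regularity, $G_I$ has smallest singular value at least $1/K$. Hence (8) confines $e^*|_I$ to a fixed ball of radius $2K\varepsilon$. Furthermore, $q|_I$ equals $-H_{II}\,e^*|_I$ plus a fixed vector, and $\det H_{II}=1$. So (∗) applies with $\lambda=(4K\varepsilon)^s$. Summing over the net and over at most $K^s$ sets $I$ bounds the probability by

$$(3K^2/\varepsilon)^n(4K^3\varepsilon)^s\le(12K^5)^s\varepsilon^p\le K^{6s}\varepsilon^p=(\eta/3)^p\le\eta/3.$$

*Case 2: $p<|T|<s$.* Fix $T$, put $j=|T|$, and fix the data in (∗) with $I=T$. The matrix $[J,G_T]$ has $n+j>s$ columns. By regularity, its $s$ largest singular values are at least $1/K$. By (8), $(\delta^*,e^*|_T)$ lies within distance $2K\varepsilon$ of the span of the remaining $j-p$ right singular vectors.

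Consequently, $q|_T$ lies within distance $2K^2\varepsilon$ of a subspace of $\mathbb R^T$ of dimension $j-p$. This subspace depends only on $T$ and the pattern, not on the net point. Since the neurons in $T$ change sign,

$$\big\|q|_T\big\|\le\|z(x+\delta^*)-z(x)\|\le K^2.$$

So (∗) applies with $\lambda=(2K^2)^{j-p}(4K^2\varepsilon)^p\le(4K^2)^s\varepsilon^p$. Summing over at most $K^s$ sets $T$ bounds the probability by $(4K^4)^s\varepsilon^p\le\eta/3$.

*Case 3: $|T|\le p$.* Outside events of total probability at most $\eta$, this case applies to every $\delta$ as above. The vector $(\delta^*,e^*)$ has at most $s$ nonzero entries. Regularity and (8) give $\|\delta^*\|\le2K\varepsilon$, and so $\|\delta\|\le3K\varepsilon$. Therefore

$$\|z(x+\delta)-z(x)\|\le3K^2\varepsilon<\min_vq_v,$$

and $e(\delta)=0$. Since the outputs in $Y$ remain positive, we conclude that

$$\|F(x+\delta)-F(x)\|\ge\|J\delta\|\ge\|\delta\|/K.\qquad\square$$
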